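# Minimax Simple Regret Bounds for Gap-Based Best-Arm Identification with Unknown Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing among $K$ epidemic mitigation strategies with $T$ simulation runs is a fixed-budget best-arm identification problem, in which the rewards are modeled as Gaussian with unknown variances. For this problem, Libin et al. bounded the probability that the simple regret of BayesGap exceeds $\epsilon$, given a variance-weighted hardness $V$. Their bound decays only polynomially in $T$, and we show that no exponential bound holds for that algorithm. We present a gap-based algorithm whose error probability is at most $\exp(-(T-3K)/(4V+3K))$, up to a polynomial factor. For $V\gg K$, this exponent is twice the one proved for BayesGap with *known* variance. We then determine the best exponent that any algorithm can guarantee. For every $K$, $V$ and $\epsilon>0$, it lies within a factor 4 of

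$$\frac{1}{2K}\left[\log\left(1+\frac KV\right)+\frac1V\right].$$

It is asymptotically equal to this expression as $V/K\to0$, and to $1/(4V)$ as $V/K\to\infty$. With known variances the best exponent is exactly $1/(4V)$. The cost of unknown variances therefore ranges from negligible to a factor $K/2$.

## 1 Introduction

A detailed epidemic simulator can take minutes or hours to produce one outcome. When many interventions have to be compared, the number of runs is the limiting resource, and it is usually fixed before the study starts. The analyst then needs to know how likely it is that a clearly inferior intervention will be recommended.

Libin et al. [1] cast this task as a bandit problem whose arms have Gaussian rewards with unknown means and variances. They adapted the BayesGap algorithm [2] to t-distributed posteriors and gave a bound on its simple regret. However, the bound is governed by the smallest number of pulls that any arm has at any time, which is three. It is therefore far weaker than the exponential bound available for a known variance.

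This raises the question of how much of the loss is caused by the algorithm and how much is unavoidable. The question matters most when the variances are small compared to the gaps. Evidence about a mean then accumulates much faster than evidence about a variance, so a noisy arm may be mistaken for a quiet one and abandoned too early.

In this paper, we answer the question with an algorithm and with lower bounds that hold for all algorithms. We identify the order of the minimax error exponent for every number of arms and every hardness. We also identify its leading constant whenever the average hardness per arm is large or small.

## 2 Background

### 2.1 Bandits and simple regret

There are $K\ge2$ arms. The successive rewards $r_{k,1},r_{k,2},\dots$ of arm $k$ have law $\mathcal N(\mu_k,\sigma_k^2)$ with $\sigma_k>0$, and all rewards are independent. An algorithm, which may be randomized, makes at most $T$ pulls and recommends an arm $\hat J$. Its simple regret is $R_T=\max_k\mu_k-\mu_{\hat J}$. Given a tolerance $\epsilon>0$, an *error* is the event $R_T>\epsilon$. All probabilities are taken with the means and variances held fixed.

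### 2.2 Hardness and the minimax exponent

Following [2, 3], let

$$\Delta_k=\Big|\max_{l\ne k}\mu_l-\mu_k\Big|,\qquad h_k=\max\Big(\frac{\Delta_k+\epsilon}2,\ \epsilon\Big),\qquad H_\epsilon=\sum_kh_k^{-2}.$$

The absolute value is omitted in [1]. That can only increase $H_\epsilon$, so our upper bounds on the error also hold under that definition.

The theorem of [1] uses the product $H_\epsilon\sigma_G^2$, where $\sigma_G^2$ is a variance that represents all arms. We take $\sigma_G^2$ to be the average of the variances with weights $h_k^{-2}$, so that

$$H_\epsilon\sigma_G^2=\sum_kv_k,\qquad v_k=\sigma_k^2/h_k^2 .$$

We call this sum the *hardness*. The algorithm is given an upper bound $V$ on it, and nothing else about the gaps or variances.

Let $p_T(K,V)$ be the infimum, over algorithms, of the supremum of the error probability over instances of hardness at most $V$. The *minimax exponent* $\Gamma$ denotes any limit point of $-T^{-1}\log p_T(K,V)$ as $T\to\infty$. Statements about $\Gamma$ thus apply to both the lower and the upper limit.

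### 2.3 The BayesGap bound

For a known common variance and a flat prior, Theorem 1 of [2] bounds the error probability of BayesGap by $KT\exp(-(T-K)/(8V))$. For unknown variances, Theorem 1 of [1] states the bound

$$O\left(KT\Big(1+\frac{\beta^2}{n_{\min}}\Big)^{-n_{\min}/2}\right),\qquad \beta^2=\frac{T-3K}{4V}.\tag{1}$$

Here $n_{\min}$ is the minimum number of pulls over all arms and all times after initialization. Since $n_{\min}=3$, expression (1) has order $T^{-1/2}$ on a fixed instance.

## 3 Related work

The closest results are those that, like ours, tune a gap-based algorithm with the hardness. Besides [1, 2], these are UGapE [3] and the variance-sensitive algorithms of [3, 4]. The latter use empirical Bernstein bounds and require bounded rewards.

Other algorithms do not need the hardness, which in general costs a logarithmic factor [5]. For Gaussian rewards with unknown variances, SHAdaVar [6] has a bound with exponent of order $\Delta_{\min}^2/(\sigma_{\max}^2K\log K)$, which pairs the largest variance with the smallest gap. Balagopalan et al. [7] convert fixed-confidence algorithms into fixed-budget ones. Their conversion loses a factor $\log T$ in the exponent unless the complexity is known, and they apply it to unknown variances with bounded rewards through [8].

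In the fixed-confidence setting, Jourdan et al. [9] showed that unknown Gaussian variances lead to information terms of the form $\log(1+\Delta^2/\sigma^2)$. The logarithm in our exponent has the same origin. With a fixed budget, Kato [10] obtains a sharp constant for two arms with a small gap. Wu and Zhou [11] showed that OCBA-type rules lose exponential decay when the initial sample has constant size, and recover it when that size is proportional to $T$. Li and Wan [12] proved that, with unknown variances, every consistent procedure that tracks the optimal static allocation has exponent zero. They also showed that tracking after a uniform pilot stage improves on uniform sampling. To our knowledge, the minimax exponent for $K$ arms with unknown variances has not been determined before, even up to a constant factor.

We borrow several ideas. The sampling and recommendation scheme comes from [2, 3]. Comparing the empirical leader with a challenger through one confidence width for their difference is the approach of LinGapE [13]. Our radius has the shape of the index studied by Cowan et al. [14], and the long initialization in our second tuning follows [11, 12]. The lower bounds are change-of-measure arguments (see [15]). As in [12], they exploit the fact that imitating a low-variance arm has only a logarithmic cost.

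## 4 Methods

### 4.1 Confidence radii

Write $\bar x_{k,n}$ for the mean of the first $n$ rewards of arm $k$, and let $S_{k,n}=\sum_{i\le n}(r_{k,i}-\bar x_{k,n})^2$. For a level $L>0$, define the radius $\rho_{k,n}$ by

$$\rho_{k,n}^2=\frac{S_{k,n}}n\Big(e^{2L/(n-1)}-1\Big).\tag{2}$$

For $n\gg L$ this is close to the known-variance value $2L\sigma_k^2/n$. For small $n$ it is much larger, which accounts for the heavy tails of the t-distribution.

### 4.2 Best-arm identification with pairwise gaps

Let $n_k(t)$ be the number of pulls of arm $k$ among the first $t$ pulls. Set

$$\hat\mu_k(t)=\bar x_{k,n_k(t)},\qquad \rho_k(t)=\rho_{k,n_k(t)},\qquad W_{kl}(t)=\sqrt{\rho_k(t)^2+\rho_l(t)^2}.$$

Our algorithm, *PairGap*, first pulls every arm $n_0\ge3$ times. It then does the following for $t=Kn_0,\dots,T$, breaking ties by index.

1. Let the leader $J=J(t)$ be the arm with the largest $\hat\mu_k(t)$.
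2. Compute $B(t)=\max_{k\ne J}\big[\hat\mu_k(t)-\hat\mu_J(t)+W_{kJ}(t)\big]$, and let the challenger $j(t)$ attain the maximum.
3. If $t<T$, pull whichever of $J(t)$ and $j(t)$ has the larger radius.

The recommendation is $\hat J=J(t^*)$, where $t^*$ minimizes $B(t)$.

### 4.3 Choice of the parameters

The *first tuning* uses $n_0=3$ and

$$L=\frac{T-3K}{2K}\,z,\qquad\text{where } z>0 \text{ solves }\ (1+z)(e^z-1)=\frac K{2V}.\tag{3}$$

Theorem 2 in the Supplementary Information shows that, for every $T>3K$,

$$P(R_T>\epsilon)\le K^2T^3(1+L)^2e^{-L},\qquad L\ge\frac{T-3K}{4V+3K}.\tag{4}$$

This is the direct replacement for (1).

The *second tuning* is meant for $V\ll K$. Define

$$\Lambda=\log\Big(1+\frac KV\Big)+\frac1V,\qquad \eta=\frac1{1+\Lambda},$$

and use

$$n_0=\Big\lfloor\frac{(1-\eta)T}K\Big\rfloor,\qquad L=\frac{n_0-3}2\log\Big(1+\frac{\eta^2K}{4V}\Big).\tag{5}$$

Theorem 3 gives the finite-budget bound for this tuning.

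## 5 Results

**Theorem 1.** *Let $K\ge2$, $V>0$ and $\epsilon>0$.*

*(a) The minimax exponent satisfies*
$$\frac{\Lambda}{8K}\le\Gamma\le\frac{\Lambda}{2K}.$$

*(b) We have $4V\le1/\Gamma\le4V+3K$. If $V\ge6K$, then also $1/\Gamma\ge4V+(K-2)/5$.*

*(c) We have $\Lambda-4\log(1+\Lambda)-4\le2K\Gamma\le\Lambda$.*

*(d) If the algorithm is also told the variances, the minimax exponent equals $1/(4V)$.*

Since $\Lambda\to\infty$ when $V/K\to0$, parts (b) and (c) give the following asymptotic equivalents, with exact constants.

| Regime | Minimax exponent $\Gamma$ | Factor lost to unknown variances |
|---|---|---|
| $V\gg K$ | $\dfrac1{4V}$ | $1$ |
| $\dfrac1{\log K}\ll V\ll K$ | $\dfrac{\log(K/V)}{2K}$ | $\dfrac{K}{2V\log(K/V)}$ |
| $V\ll\dfrac1{\log K}$ | $\dfrac1{2KV}$ | $\dfrac K2$ |

In the first regime, PairGap asymptotically doubles the exponent $1/(8V)$ of [2] without knowing the variances. By part (b), for $K\ge3$ the remaining cost of unknown variances is an additive term of order exactly $K$ in $1/\Gamma$. In the last regime, uniform sampling attains the leading constant (Section S4), so adaptive sampling has no first-order advantage in the worst case.

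Bound (1) was designed to resemble the Gaussian bound $KTe^{-\beta^2/2}$, whose exponent is $1/(8V)$. Part (a) shows that no algorithm can guarantee that exponent when $4V\Lambda<K$. For example, with $K=32$ and $V=1$, the minimax exponent is below $0.071$, whereas $1/(8V)=0.125$.

## 6 Conclusion

We replaced the polynomial simple regret bound of [1] by exponential bounds, and showed that their exponents are optimal to first order as $V/K$ tends to zero or to infinity. The order of the minimax exponent is now known for all $K$ and $V$.

Some limitations remain. Like the theorems of [1, 2], our tuning needs a bound on the hardness. The polynomial factor in (4) is larger than $KT$, and we have not optimized it. When $V$ is comparable to $K$, we determine the exponent only up to a constant factor. The same is true for $\epsilon=0$ (Section S4).

---

# Supplementary Information

## S1 Introduction

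Section S2 proves the simple regret bounds for PairGap, and Section S3 proves the lower bounds. Section S4 combines them into Theorem 1. Section S5 shows that BayesGap with t-distributed posteriors admits no exponential bound.

## S2 PairGap simple regret bounds

In this section arm 1 is a best arm. Then $\Delta_k=\mu_1-\mu_k$ for $k\ne1$, and $\Delta_1\le\Delta_k$ and $h_1\le h_k$ for all $k$. We write $N_k=n_k(T)$. We repeatedly use the following consequence of convexity, valid for $x\ge0$:

$$e^{cx}-1\le c(e^x-1)\ \text{ if }0\le c\le1,\qquad e^{cx}-1\ge c(e^x-1)\ \text{ if }c\ge1.\tag{S1}$$

Let $I(y)=\frac12(y-1-\log y)$ for $y\ge1$, and $I(y)=0$ for $y<1$. For $n\ge2$ define

$$\ell_{k,n}=\frac{n-1}2\log\Big(1+\frac{n(\bar x_{k,n}-\mu_k)^2}{S_{k,n}}\Big),\qquad Y_{k,n}=\frac1{n\sigma_k^2}\sum_{i\le n}(r_{k,i}-\mu_k)^2,\qquad G_{k,n}=nI(Y_{k,n}).$$

A large $\ell_{k,n}$ means that the radius is too narrow to cover the true mean. A large $G_{k,n}$ allows a radius so wide that pulls are wasted.

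**Lemma 1.**

*(i) For $s\ge0$, $P(\ell_{k,n}>s)\le e^{-s}$ and $P(G_{k,n}>s)\le e^{-s}$.*

*(ii) For fixed $N\ge n$, the variables $\ell_{k,n}$ and $Y_{k,N}$ are independent.*

*(iii) A sum of $q\in\{2,3\}$ independent variables with the tail bound in (i) is at least $L$ with probability at most $(1+L)^{q-1}e^{-L}$.*

*Proof.* The variable $\exp(-2\ell_{k,n}/(n-1))$ has the $\mathrm{Beta}(\frac{n-1}2,\frac12)$ law. The density of this law relative to $\mathrm{Beta}(\frac{n-1}2,1)$ is increasing, so its distribution function is at most $x^{(n-1)/2}$. This gives the first bound in (i). The second is the chi-square Chernoff bound $P(Y_{k,n}\ge y)\le e^{-nI(y)}$.

For (ii), consider the standard Gaussian vector $((r_{k,i}-\mu_k)/\sigma_k)_{i\le N}$. The variable $Y_{k,N}$ is a function of its length, and $\ell_{k,n}$ is a function of its direction. Length and direction are independent.

For (iii), the sum is stochastically dominated by a $\mathrm{Gamma}(q,1)$ variable, whose tail at $L$ is $e^{-L}\sum_{i<q}L^i/i!$. ∎

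For $l\ne1$, let

$$D_l(t)=\hat\mu_l(t)-\hat\mu_1(t)+\Delta_l$$

be the estimation error in favor of arm $l$ against arm 1.

**Lemma 2.** *If $a\in[0,1]$ and $D_l(t)\ge aW_{1l}(t)$, then $\ell_{1,n_1(t)}+\ell_{l,n_l(t)}\ge a^2L$.*

*Proof.* Abbreviate the two terms as $\ell_1$ and $\ell_l$, and suppose that $\ell_1+\ell_l<a^2L$. Then both are less than $L$. For $k\in\{1,l\}$ and $n=n_k(t)$, (S1) gives

$$(\bar x_{k,n}-\mu_k)^2=\frac{S_{k,n}}n\big(e^{2\ell_k/(n-1)}-1\big)\le\frac{\ell_k}L\,\rho_{k,n}^2 .$$

By Cauchy–Schwarz, $D_l\le\sqrt{(\ell_1+\ell_l)/L}\;W_{1l}<aW_{1l}$, a contradiction. ∎

Let $\theta$ be the smallest nonnegative number such that

$$D_l(t)\le\theta\max\big(W_{1l}(t),h_l\big)\qquad\text{for all }l\ne1\text{ and }Kn_0\le t\le T.\tag{S2}$$

The next lemma is deterministic and holds for any positive radii.

**Lemma 3.** *Suppose that $\theta\le1$ and $R_T>\epsilon$. If arm $k$ is pulled in step 3 at time $t$, then*

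$$h_k^2<(1+\theta^2)\rho_k(t)^2 .$$

*Proof.* We first show that, at any time,

$$J\ne1\ \text{ and }\ \Delta_J>\epsilon\quad\Longrightarrow\quad\Delta_J\le\theta B.\tag{S3}$$

Since $\hat\mu_J\ge\hat\mu_1$, we have $D_J\ge\Delta_J>h_J$. So (S2) forces $D_J\le\theta W_{1J}$. Using $\hat\mu_1-\hat\mu_J\le0$ and $\theta\le1$,

$$\Delta_J\le\hat\mu_1-\hat\mu_J+\theta W_{1J}\le\theta(\hat\mu_1-\hat\mu_J+W_{1J})\le\theta B .$$

This proves (S3). Applying it at time $t^*$ shows that $\epsilon<\theta B(t)$ for every $t$.

Now fix the time $t$ of the pull, and put $w=\sqrt2\,\rho_k$. As $\rho_k=\max(\rho_J,\rho_j)$, we have $B\le W_{jJ}\le w$. Since $(1+\theta)^2/2\le1+\theta^2$, it suffices to prove

$$h_k<\tfrac12(1+\theta)w.\tag{S4}$$

If $\Delta_k\le\epsilon$, then $h_k=\epsilon<\theta w$, and (S4) holds. Assume from now on that $\Delta_k>\epsilon$.

*Case 1: $J\ne1$ and $k\in\{1,J\}$.* Here $\Delta_J\ge\Delta_k>\epsilon$. By (S3), $h_k<\Delta_k\le\Delta_J\le\theta w$, and (S4) holds.

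*Case 2: all other situations.* Either $J=1$, or $k=j\ne1$. In both, $j\ne1$ and $k\in\{1,j\}$. Hence $\Delta_j\ge\Delta_k>\epsilon$ and $h_j\ge h_k$. Put $X=D_j+\hat\mu_1-\hat\mu_J$, and note that $X\le D_j$. Then

$$2h_j=\Delta_j+\epsilon<\Delta_j+B=X+W_{jJ}\le X+w.\tag{S5}$$

If $D_j\le\theta h_j$, then (S5) gives $h_j<w/(2-\theta)$. This implies (S4), because $(2-\theta)(1+\theta)\ge2$.

Otherwise $D_j\le\theta W_{1j}$ by (S2). In view of (S5), it remains to show that $X\le\theta w$. This is immediate if $W_{1j}\le w$. If $W_{1j}>w$, then $\rho_1>\rho_k\ge\rho_J$. So $J\ne1$, and therefore $k=j$. In that situation

$$\hat\mu_1-\hat\mu_J\overset{(1)}{\le}W_{jJ}-W_{1J}=-\frac{\rho_1^2-\rho_j^2}{W_{1J}+W_{jJ}}\overset{(2)}{\le}-\frac{\rho_1^2-\rho_j^2}{W_{1j}+w}\overset{(3)}{=}w-W_{1j}.$$

Step (1) holds because $\hat\mu_1-\hat\mu_J+W_{1J}\le B\le W_{jJ}$. Step (2) uses $\rho_J\le\rho_j<\rho_1$, and step (3) uses $W_{1j}^2-w^2=\rho_1^2-\rho_j^2$. It follows that $X\le w-(1-\theta)W_{1j}\le\theta w$. ∎

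**Lemma 4.** *Suppose that $\theta\le1$ and $R_T>\epsilon$. Every arm with $N_k>n_0$ satisfies*

$$1<(1+\theta^2)\,v_k\,Y_{k,N_k}\big(e^{2L/(N_k-3)}-1\big).$$

*Proof.* Let $N=N_k\ge4$. The last pull of arm $k$ was made in step 3, when its radius was $\rho_{k,N-1}$. Since $S_{k,N-1}\le N\sigma_k^2Y_{k,N}$,

$$\rho_{k,N-1}^2\le\sigma_k^2Y_{k,N}\,\frac N{N-1}\big(e^{2L/(N-2)}-1\big)\le\sigma_k^2Y_{k,N}\big(e^{2L/(N-3)}-1\big).$$

The second inequality uses (S1) and $(N-1)(N-2)\ge N(N-3)$. Now apply Lemma 3. ∎

**Theorem 2.** *Let $T>3K$. On every instance of hardness at most $V$, PairGap with tuning (3) satisfies*

$$P(R_T>\epsilon)\le K^2T^3(1+L)^2e^{-L}.$$

*Moreover,*

$$L\ge(T-3K)\max\left(\frac1{4V+3K},\ \frac{\log(1+K/V)}{6K}\right).$$

*Proof.* Let $\psi(x)=(1+x)(e^x-1)$ and $g(x)=x/\psi(x)$. We use two elementary facts.

First, $g$ is decreasing and convex on $(0,\infty)$. Indeed, it is the product of the positive, decreasing, convex functions $1/(1+x)$ and $x/(e^x-1)$. The convexity of the latter follows from $x/(e^x-1)=u\coth u-u$ with $u=x/2$, and $(u\coth u)''=2(u\coth u-1)/\sinh^2u\ge0$.

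Second, for all $y,s>0$,

$$y\big(1-I(y)/s\big)\le1+s.\tag{S6}$$

This is clear for $y\le1$. For $y>1$, the inequality $\log y\le\frac12(y-1/y)$ gives $4yI(y)\ge(y-1)^2$. Hence $s+yI(y)/s\ge2\sqrt{yI(y)}\ge y-1$.

Now suppose that $R_T>\epsilon$, and let $a=\min(\theta,1)$. We claim that some arm $k$ satisfies

$$G_{k,N_k}\ge(1-a^2)L.\tag{S7}$$

This is trivial if $a=1$. So assume that $\theta<1$ and that (S7) fails for every arm. Put $m_k=N_k-3$ and $M=\sum_km_k=T-3K$. For an arm with $m_k>0$, put $z_k=2L/m_k$, $y=Y_{k,N_k}$ and $s=2L/N_k\le z_k$. The failure of (S7) means that $(1+\theta^2)/2<1-I(y)/s$. Lemma 4 and (S6) then give $1<2v_k\psi(z_k)$. Summing over the arms with $m_k>0$,

$$2V>\sum_k\frac1{\psi(z_k)}=\frac M{2L}\sum_k\frac{m_k}M\,g(z_k)\overset{(1)}{\ge}\frac M{2L}\,g\Big(\frac{2LK}M\Big)\overset{(2)}{=}\frac K{\psi(z)}=2V.$$

Step (1) is Jensen's inequality, combined with $\sum_km_kz_k\le2LK$ and the monotonicity of $g$. Step (2) is the definition of $L$. This contradiction proves (S7).

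If $\theta>0$, some $l\ne1$ and some $t$ attain equality in (S2), and then $D_l(t)\ge aW_{1l}(t)$. Lemma 2 gives $\ell_{1,n_1(t)}+\ell_{l,n_l(t)}\ge a^2L$. If $\theta=0$, this inequality holds for any $l$ and $t$. Adding (S7), we find that an error implies

$$\ell_{1,n}+\ell_{l,n'}+G_{k,N}\ge L$$

for some $l\ne1$, some $k$, and some $n,n',N\in\{3,\dots,T\}$. Because $N$ is a final count, we have $N\ge n$ if $k=1$, and $N\ge n'$ if $k=l$.

For each fixed tuple $(l,k,n,n',N)$ with these properties, the three terms are independent, by Lemma 1(ii) and the independence of the arms. There are at most $K^2T^3$ tuples. Lemma 1(iii) and a union bound give the first claim.

It remains to bound $z$ from below. The tangent of $g$ at zero gives $g(z)\ge1-3z/2$. Thus $2V/K=g(z)/z\ge1/z-3/2$, that is, $z/(2K)\ge1/(4V+3K)$. Finally,

$$1+\frac KV=1+2\psi(z)=1+2z+\sum_{i\ge2}\frac{2(i+1)}{i!}z^i\le e^{3z},$$

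so $z\ge\frac13\log(1+K/V)$. ∎

**Theorem 3.** *Use tuning (5), with $T$ large enough that $n_0\ge4$. On every instance of hardness at most $V$,*

$$P(R_T>\epsilon)\le2KT^2(1+L)\exp\Big(-\frac{n_0-3}2\big[\Lambda-4\log(1+\Lambda)-3\big]\Big).$$

*Proof.* Write $m_0=n_0-3$ and $\zeta=\log(1+\eta^2K/(4V))$, so that $L=m_0\zeta/2$.

*Errors with $\theta\le1$.* We have $\sum_k(N_k-n_0)\ge\eta T$ and $\sum_kv_k\le V$. Hence some arm has $N_k-n_0\ge\eta Tv_k/V>0$. For this arm, $m=N_k-3$ satisfies both $m\ge m_0$ and $m\ge\eta Km_0v_k/V$. By Lemma 4 and (S1),

$$1<2v_kY_{k,N_k}\,\frac{m_0}m\,(e^\zeta-1)\le2Y_{k,N_k}\,\frac V{\eta K}\cdot\frac{\eta^2K}{4V}=\frac\eta2\,Y_{k,N_k}.$$

So $Y_{k,N_k}>2+2\Lambda$. Since $2I(y)\ge y/2-1$, we obtain $G_{k,N_k}>n_0\Lambda/2$. By Lemma 1(i) and a union bound over $k$ and $N_k$,

$$P(R_T>\epsilon,\ \theta\le1)\le KTe^{-n_0\Lambda/2}.\tag{S8}$$

*The event $\theta>1$.* In this event, some $l\ne1$ and some $t$ satisfy both $D_l(t)>W_{1l}(t)$ and $D_l(t)>h_l$. Let $n=n_1(t)$ and $n'=n_l(t)$, which are at least $n_0$. Lemma 2 gives $\ell_{1,n}+\ell_{l,n'}\ge L$. Furthermore, $(\bar x_{k,n}-\mu_k)^2\le\sigma_k^2Y_{k,n}$ for every arm, and $h_1\le h_l$. Cauchy–Schwarz therefore gives

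$$h_l^2<D_l(t)^2\le(\sigma_1^2+\sigma_l^2)(Y_{1,n}+Y_{l,n'})\le Vh_l^2\,(Y_{1,n}+Y_{l,n'}).$$

So $Y_{1,n}+Y_{l,n'}>1/V$. For fixed $(l,n,n')$, this event is independent of the event $\ell_{1,n}+\ell_{l,n'}\ge L$, by Lemma 1(ii).

Take $\lambda=n_0(1-\eta)/2$. As $(1-2\lambda/n)^{n}$ increases with $n$ for $n>2\lambda$, we have, for all $n\ge n_0$,

$$E\,e^{\lambda Y_{k,n}}=(1-2\lambda/n)^{-n/2}\le\eta^{-n_0/2}.$$

Let $\kappa=1/V-1+2\log\eta$. Markov's inequality and $\eta/V\le1$ yield

$$P(Y_{1,n}+Y_{l,n'}>1/V)\le\min\big(1,e^{-n_0\kappa/2}\big)\le e^{-m_0\kappa/2}.$$

With Lemma 1(iii) and a union bound over $(l,n,n')$,

$$P(\theta>1)\le KT^2(1+L)\,e^{-m_0(\zeta+\kappa)/2}.\tag{S9}$$

Finally, $\zeta\ge\log(1+K/V)+\log(\eta^2/4)$, so $\zeta+\kappa\ge\Lambda-4\log(1+\Lambda)-3$. Adding (S8) and (S9) completes the proof. ∎

## S3 Lower bounds for all algorithms

Scaling the rewards and $\epsilon$ by the same factor preserves the hardness, so we take $\epsilon=1$. Then $h_k\ge1$ and $h_k\ge\Delta_k/2$ for every arm. We write $N_k$ for the total number of pulls of arm $k$.

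**Theorem 4.** *For all $K\ge2$, $V>0$ and $T\ge1$,*

$$p_T(K,V)\ge\frac12\exp\Big(-\frac{T\Lambda}{2K}-\sqrt{\frac{T\Lambda}K}\Big).$$

*Proof.* Let $u=(K-1)/V$, $s^2=V/(K+u)$ and $\tau^2=(1+u)s^2$. Then

$$(K-1)s^2+\tau^2=V,\qquad \frac1{\tau^2}=\frac u{1+u}+\frac1V\le\Lambda.\tag{S10}$$

Fix an algorithm, and let $P_0$ be the instance in which every arm is $\mathcal N(0,s^2)$. Some arm $k$ has $E_0N_k\le T/K$. For $d>1$, let $P_\pm$ be obtained by replacing that arm with $\mathcal N(\pm d,\tau^2)$. By (S10), both instances have hardness at most $V$. The event $\hat J\ne k$ is an error under $P_+$, and the event $\hat J=k$ is an error under $P_-$.

The likelihood ratios $Z_\pm=dP_\pm/dP_0$ of the observed history satisfy

$$\log Z_\pm=\sum_{i\le N_k}\Big[\log\frac s\tau+\frac{r_{k,i}^2}{2s^2}-\frac{r_{k,i}^2+d^2}{2\tau^2}\Big]\pm\frac d{\tau^2}\sum_{i\le N_k}r_{k,i}.$$

Under $P_0$, each bracket has mean $-\gamma_d$, where

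$$\gamma_d=\frac12\Big[\log\frac{\tau^2}{s^2}+\frac{s^2+d^2}{\tau^2}-1\Big]\ge0.$$

Given the other arms' rewards and the algorithm's randomness, $N_k$ is a bounded stopping time for the rewards of arm $k$. By Wald's identities, the first sum has mean $-\gamma_dE_0N_k$, and $E_0(\sum_{i\le N_k}r_{k,i})^2=s^2E_0N_k$. Therefore

$$P_+(\hat J\ne k)+P_-(\hat J=k)\ge E_0\min_\pm Z_\pm\overset{(1)}{\ge}\exp\Big(E_0\min_\pm\log Z_\pm\Big)\overset{(2)}{\ge}\exp\Big(-\frac{T\gamma_d}K-\frac{ds}{\tau^2}\sqrt{\frac TK}\Big).$$

Step (1) is Jensen's inequality. Step (2) uses the two identities and Cauchy–Schwarz.

Now let $d\downarrow1$. By (S10), $2\gamma_1=\log(1+u)+1/V\le\Lambda$ and $s/\tau^2\le1/\tau\le\sqrt\Lambda$. ∎

**Theorem 5.** *We have $1/\Gamma\ge4V$, even if the variances are revealed. If they are not revealed and $V\ge6K$, then $1/\Gamma\ge4V+(K-2)/5$.*

*Proof.* We begin with a change of measure. Let $P_0$ and $P'$ be Gaussian instances that do not depend on $T$. Let $\gamma_i$ be the Kullback–Leibler divergence $\mathrm{KL}(P_{0,i}\,\|\,P'_i)$ between their laws for arm $i$. Then

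$$\log\frac{dP_0}{dP'}=\sum_iN_i\gamma_i+\xi ,$$

where $\xi$ is a sum of at most $T$ martingale differences under $P_0$. So $E_0\xi^2\le cT$, for a constant $c$ that depends only on the two instances. Suppose that an event $A$ has $P_0(A)\ge q$, and that $\sum_iN_i\gamma_i\le T/C$ on $A$. By Chebyshev's inequality, $A\cap\{\xi\le\sqrt{2cT/q}\}$ has $P_0$-probability at least $q/2$. Hence

$$P'(A)\ge\frac q2\exp\Big(-\frac TC-\sqrt{2cT/q}\Big).\tag{S11}$$

Next we define the instances. Take $s>0$ small enough that $2\sigma^2:=V-4(K-2)s^2$ is positive. Take $d>1$ and $b>\max(1,\sqrt8\,\sigma)$.

- Under $P_0$, arms 1 and 2 are $\mathcal N(0,\sigma^2)$, and the other arms are $\mathcal N(-b,s^2b^2)$.
- For $i\in\{1,2\}$, the instance $P_i$ moves the mean of arm $i$ to $d/2$ and the mean of arm $3-i$ to $-d/2$.

These three instances have the same variances, and their hardness is at most $2\sigma^2+4(K-2)s^2=V$. Under $P_i$, the event $\hat J\ne i$ is an error. The divergence from $P_0$ to $P_i$ is $1/c_0$ on each of the first two arms, where $c_0=8\sigma^2/d^2$, and zero on the others.

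One of the events $\{\hat J\ne1\}$ and $\{\hat J\ne2\}$ has $P_0$-probability at least $1/2$. So (S11) with $C=c_0$ gives $1/\Gamma\ge c_0$. Letting $s\downarrow0$ and $d\downarrow1$ proves the first claim.

For the second claim we may assume $K\ge3$. Set $s^2=1/400$. For $k\ge3$, let $P_k$ be obtained from $P_0$ by replacing arm $k$ with $\mathcal N(b,(4+s^2)b^2)$. All gaps of $P_k$ are at least $b$, so its hardness is at most

$$\frac{8\sigma^2}{b^2}+4(K-2)s^2+16\le17+\frac{K-2}{100}\le6K\le V.$$

The divergence from $P_0$ to $P_k$ on arm $k$ is $\frac12\log(1+4/s^2)=\frac12\log1601<4$.

Put $C=c_0+(K-2)/4$, and consider the $K+1$ events

$$A_0=\{\hat J\ge3\},$$
$$A_i=\{\hat J\ne i,\ N_1+N_2\le c_0T/C\}\quad(i=1,2),$$
$$A_k=\{\hat J\le2,\ N_k\le T/(4C)\}\quad(k\ge3).$$

They cover all outcomes, because $\sum_kN_k\le T$. Each $A_i$ is an error under $P_i$. On $A_i$, the total divergence from $P_0$ to $P_i$ is at most $T/C$. One of the events has $P_0$-probability at least $1/(K+1)$, so (S11) gives $1/\Gamma\ge C$. As $d\downarrow1$,

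$$C\to4V-\frac{K-2}{25}+\frac{K-2}4\ge4V+\frac{K-2}5 .\qquad∎$$

## S4 Proof of Theorem 1

*Part (a).* The upper bound on $\Gamma$ follows from Theorem 4. For the lower bound, let arm 1 be a best arm, pull every arm $n=\lfloor T/K\rfloor$ times, and recommend the largest sample mean. An arm $k\ne1$ with $\Delta_k>\epsilon$ has $\Delta_k>h_k\ge h_1$, so $\sigma_1^2+\sigma_k^2\le V\Delta_k^2$. It is therefore recommended with probability at most

$$\exp\Big(-\frac{n\Delta_k^2}{2(\sigma_1^2+\sigma_k^2)}\Big)\le e^{-n/(2V)}.$$

Thus $2K\Gamma\ge1/V$. Theorem 2 gives $6K\Gamma\ge\log(1+K/V)$. Adding the two inequalities yields $8K\Gamma\ge\Lambda$.

*Part (b).* Combine Theorems 2 and 5.

*Part (c).* The upper bound is part (a). Let $\Lambda'=\Lambda-4\log(1+\Lambda)-3$. Theorem 3 gives $2K\Gamma\ge(1-\eta)\Lambda'$. This is at least $\Lambda'-1$, since $\eta\Lambda'\le1$.

*Part (d).* Theorem 5 shows that the exponent is at most $1/(4V)$. For the converse, run PairGap with $n_0=3$, $L=(T-3K)/(4V)$, and the radii $\rho_{k,n}^2=2L\sigma_k^2/n$ in place of (2).

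Suppose that $\theta\le1$ and an error occurs. By Lemma 3, every arm has either $N_k=3$ or $N_k-1<4Lv_k$. Summing gives $T<3K+4LV=T$, which is impossible. Hence an error implies $D_l(t)>W_{1l}(t)$ for some $l$ and $t$. For fixed pull counts, $D_l$ is a centered Gaussian variable with variance $W_{1l}^2/(2L)$, so this has probability at most $e^{-L}$. The error probability is therefore at most $KT^2e^{-L}$. ∎

**Remark (zero tolerance).** For $\epsilon=0$ and a unique best arm, the proofs of all our upper bounds on the error apply unchanged. In particular, $\Gamma\ge\Lambda/(8K)$.

For a lower bound on the error, construct $P_0$ and $P_+$ as in Theorem 4, with $d=1$ and with $V/4$ in place of $V$. Every $h_k$ then equals $1/2$ under $P_+$, so its hardness is $V$. At least two arms have $E_0N_k\le2T/K$, and one of them has $P_0(\hat J\ne k)\ge1/2$. We modify this arm. Replacing $V$ by $V/4$ multiplies $\Lambda$ by at most 4, so $\gamma_1\le2\Lambda$. The data-processing inequality gives

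$$\tfrac12\log\frac1{P_+(\hat J\ne k)}-\log2\le\gamma_1E_0N_k\le\frac{4T\Lambda}K .$$

Hence $\Gamma\le8\Lambda/K$, and the minimax exponent has order $\Lambda/K$ for $\epsilon=0$ as well.

## S5 BayesGap with t-distributed posteriors has no exponential bound

The algorithm of [1] pulls each arm three times and then uses the bounds $\hat\mu_k\pm\beta\hat\sigma_k$, where $\hat\sigma_k^2=S_{k,n}/(n(n-2))$ after $n$ pulls. The failure below is of the kind found for OCBA in [11].

**Proposition 1.** *Consider the two arms $\mathcal N(1,1)$ and $\mathcal N(0,1)$, with $\epsilon<1$. There is a constant $c'>0$ such that this algorithm has $P(R_T>\epsilon)\ge c'/T$ for all $T\ge6$ and all $\beta>0$.*

*Proof.* By the strong law of large numbers, $\inf_{n\ge3}\bar x_{2,n}$ is finite and $\inf_{n\ge3}S_{2,n}/(n-2)$ is positive, almost surely. Choose $a,c>0$ such that, with probability at least $1/2$, the first infimum exceeds $-a$ and the second exceeds $c$.

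The variables $\bar x_{1,3}$ and $S_{1,3}\sim\chi^2_2$ are independent of each other and of arm 2. So, with probability at least

$$\tfrac12\,P(\bar x_{1,3}<-a)\,\big(1-e^{-3c/(2T)}\big)\ge c'/T,$$

we also have $\bar x_{1,3}<-a$ and $S_{1,3}<3c/T$.

On this event, as long as arm 1 has three pulls, we have $\hat\mu_1<\hat\mu_2$ and $\hat\sigma_1^2<c/T\le\hat\sigma_2^2$. With two arms, the BayesGap gap quantity is minimized by the arm with the larger sample mean. Arm 2 is therefore the candidate for recommendation, and it also has the wider interval. Arm 1 is never pulled again, and arm 2 is recommended. ∎

## References

[1] P. Libin, T. Verstraeten, D. M. Roijers, J. Grujic, K. Theys, P. Lemey and A. Nowé. Bayesian best-arm identification for selecting influenza mitigation strategies. arXiv:1711.06299, 2017.

[2] M. W. Hoffman, B. Shahriari and N. de Freitas. On correlation and budget constraints in model-based bandit optimization with application to automatic machine learning. *AISTATS*, 2014. Preprint arXiv:1303.6746.

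[3] V. Gabillon, M. Ghavamzadeh and A. Lazaric. Best arm identification: a unified approach to fixed budget and fixed confidence. *NIPS*, 2012.

[4] V. Gabillon, M. Ghavamzadeh, A. Lazaric and S. Bubeck. Multi-bandit best arm identification. *NIPS*, 2011.

[5] A. Carpentier and A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. *COLT*, 2016.

[6] A. Lalitha, K. Kalantari, Y. Ma, A. Deoras and B. Kveton. Fixed-budget best-arm identification with heterogeneous reward variances. *UAI*, 2023. arXiv:2306.07549.

[7] K. Balagopalan, Y. Li, Y. Zhao, T. Nguyen, A. Daitche, H. Nassif and K.-S. Jun. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. *ICML*, 2026. arXiv:2602.03972.

[8] P. Lu, C. Tao and X. Zhang. Variance-dependent best arm identification. *UAI*, 2021. arXiv:2106.10417.

[9] M. Jourdan, R. Degenne and E. Kaufmann. Dealing with unknown variances in best-arm identification. *ALT*, 2023. arXiv:2210.00974.

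[10] M. Kato. Locally optimal fixed-budget best arm identification in two-armed Gaussian bandits with unknown variances. arXiv:2312.12741, 2023.

[11] D. Wu and E. Zhou. Analyzing and provably improving fixed budget ranking and selection algorithms. Preprint, 2018.

[12] Z. Li and Y. Wan. Large deviations in ranking and selection: limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669, 2026.

[13] L. Xu, J. Honda and M. Sugiyama. A fully adaptive algorithm for pure exploration in linear bandits. *AISTATS*, 2018.

[14] W. Cowan, J. Honda and M. N. Katehakis. Normal bandits of unknown means and variances. *Journal of Machine Learning Research* 18, 2018.

[15] E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research* 17, 2016.
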